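# Penalized interaction models under log-concave designs: sharp eigenvalue and error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for penalized two-way interaction models usually assume that the main effects and the interactions are jointly well conditioned. We ask what remains if the $p$ main effects are only assumed to be log-concave with a well-conditioned covariance. The main tool is a new lower bound on the variance of a quadratic polynomial of an arbitrary log-concave vector. It shows that the worst-case order is exactly $1/p$ for the smallest eigenvalue of the joint covariance, and exactly $1/s$ for the squared restricted eigenvalue at sparsity $s$. With normal errors and sample size $n\gtrsim s^2\log^9p$, the usual hierarchical penalties then have $\ell_1$ error $O(s^2\sqrt{\log p/n})$. For $3\le s\le p^{1/4}$, no finite, nonnegative convex penalty that vanishes at zero and is chosen independently of the design has a better worst-case rate. This holds for every choice of the tuning parameter, even under strong hierarchy with uncorrelated sub-Gaussian main effects. Best subset selection is faster by a factor of order at least $\sqrt s$.

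**Keywords:** convergence rate; interaction models; log-concave distribution; lower bound; moment map; restricted eigenvalue condition.

## 1. Introduction

In a regression with interactions, almost all regressors are functions of a few others. Let $X\in R^p$ be a centered vector of main effects. Let $Z\in R^{p_1}$, with $p_1=p(p+1)/2$, list the variables $X_j$ and the centered products $X_jX_k-E(X_jX_k)$, $j<k$. We observe
$$\mathbb Y=\mathbb Z\beta+\varepsilon,$$
where the $n$ rows of $\mathbb Z$ are independent copies of $Z$ and $\beta$ has $s$ nonzero entries. The vector $\beta$ obeys *strong hierarchy* if $\beta_{jk}\ne0$ implies $\beta_j\beta_k\ne0$. Zhao, Rocha and Yu [22], Radchenko and James [17] and Bien, Taylor and Tibshirani [3] encourage this structure through estimators
$$\hat\beta\in\arg\min_\theta\Big\{\frac1{2n}\|\mathbb Y-\mathbb Z\theta\|_2^2+\lambda P(\theta)\Big\}\tag{1.1}$$
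with convex penalties $P$.

Zhao and Leng [21] proved that these estimators have $\ell_1$ error of order $s\sqrt{\log p/n}$ for sub-Gaussian $X$. Their Assumption (A2) keeps the eigenvalues of $\Sigma_z=\operatorname{cov}(Z)$ away from zero and infinity. Their Assumption (A4) keeps the largest correlation $\bar\rho$ between a combination of main effects and a combination of interactions away from one. They verify (A2) for normal $X$. They obtain $\bar\rho<1$ for continuous $X$ by a compactness argument, which gives no control as $p$ grows. They also note that (A2) may be weakened at some cost in the rate, and they ask whether their rate is optimal. Later oracle inequalities and minimax rates, such as those of She, Wang and Jiang [18] and Ye and Yang [20], again impose eigenvalue conditions on the expanded design.

For a linear model, a condition on $\Sigma_x=\operatorname{cov}(X)$ gives the same rate for log-concave designs as for normal ones. This paper determines how far that extension goes for interaction models. There are two contributions.

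First, for every isotropic log-concave $X$, symmetric $W\ne0$ and $u\in R^p$, we prove
$$\operatorname{sd}(X^TWX+u^TX)\ge c\,\frac{\|W\|_F^2}{\|W\|_*},\tag{1.2}$$
where $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms and $c$ is an absolute constant. Consequently, if $X$ is log-concave and $\Sigma_x$ is well conditioned, both $\lambda_{\min}(\Sigma_z)$ and $1-\bar\rho$ are at least $c/p$. Examples attain both orders.

Second, we find the statistical cost on the same class of designs, with normal errors and $3\le s\le p^{1/4}$. The restricted eigenvalue (RE) condition holds once $n\gtrsim s^2\log p+\log^9p$, and it can fail when $n\le cs^2\log p$. For $n\gtrsim s^2\log^9p$, the worst-case $\ell_1$ error of the estimators above has exact order $s^2\sqrt{\log p/n}$. The lower bound holds for every finite convex $P\ge0$ with $P(0)=0$ that is fixed before the design, and it allows oracle tuning.

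Several lines of work are close to (1.2). The opposite inequality $\operatorname{var}(X^TWX)\le8\|W\|_F^2$ is due to Letwin [16], and to Chen and Klartag [9] for $W=I$. Up to the constant, it is a case of the Kannan–Lovász–Simonovits inequality; see Bizeul, Klartag and Lehec [4]. For lower bounds, Bobkov and Koldobsky [5] treated the polynomial $\|x\|_2^2$ on convex bodies. Glazer and Mikulincer [12, 13] treated product measures, $L^p$ balls and laws with the symmetries of the cube. They also identified the eigenvalue of order $1/p$ for the Euclidean ball, on which our first example is built. We know of no earlier lower bound of the correct order for all log-concave laws and all quadratics.

Our proof of (1.2) uses the moment map of Klartag [14] and the computation in [9, 16]. The new steps are a lower bound for indefinite $W$ (Lemma B.2(ii)) and the argument that converts it into a variance bound. On the statistical side, the lower bound uses the idea of Bellec [1] that a convex penalty strong enough to suppress the noise must bias large signals. Celentano and Montanari [8] give limits of another kind for convex penalties under Gaussian designs.

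Section 2 presents the eigenvalue bounds and the convergence rates, and Section 3 treats the RE condition. The proofs are in Appendix A. Appendices B and C contain auxiliary lemmas and the known results that we quote.

## 2. Penalized estimation under log-concave designs

Throughout, $p\ge3$ and $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $\mathbb Z$. Let $S$ be the support of $\beta$, with $s=|S|\ge1$. Write $\|v\|_\Sigma^2=v^T\Sigma_zv$. A vector is *isotropic* if it has mean zero and identity covariance. We use two assumptions.

**(B1)** $X$ has a log-concave density and mean zero, and $\kappa^{-1}I\preceq\Sigma_x\preceq\kappa I$.

**(B2)** $P$ is subadditive and $P(0)=0$. There are $L_1,L_2>0$ such that, for all $\theta$,
$$P(\theta)\ge P(\theta_S)+L_1\|\theta_{S^c}\|_1,\qquad P(\theta_S)\le L_2\|\theta_S\|_1.$$

Assumption (B2) is Assumption (A3) of [21], without the normalization $L_1>1/2$. It holds for the Lasso. Zhao and Leng verify it for the penalties of [3, 17, 22] when $\beta$ obeys strong hierarchy. The positive constants $c,C$ below depend only on those of $\kappa,L_1,L_2,k_0$ that occur in the statement at hand.

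**Theorem 2.1.** *Let $X$ be isotropic and log-concave in $R^p$. For every symmetric $W$ and $u\in R^p$, not both zero,*
$$\operatorname{sd}(X^TWX+u^TX)\ge c\,\frac{\|W\|_F^2+\|u\|_2^2}{\|W\|_*+\|u\|_2}.$$
*Moreover, the left-hand side is at least $c(\|W\|_F+\|u\|_2)$ for all $u$ and all $W$ in a subspace of codimension at most $16p$, which depends on the law of $X$.*

The first bound does not involve the dimension. It therefore gives information on sparse directions as well as on the whole spectrum.

**Corollary 2.1.** *Under (B1), the following hold.*

1. *$\|v\|_\Sigma\ge c\|v\|_2^2/\|v\|_1$ for every nonzero $v\in R^{p_1}$.*
2. *The eigenvalues of $\Sigma_z$ lie in $[c/p,\,C]$, and at most $16p$ of them are smaller than $c$.*
3. *$\bar\rho\le1-c/p$.*

The next two examples show that these orders cannot be improved. Let $\mathcal G_m$ be the set of vectors in $R^{p_1}$ with exactly $m$ nonzero entries, each equal to $\pm1$ and located at an interaction $(a,a+1)$ with $a$ odd.

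**Example 1.** Let $\gamma\in\mathcal G_m$ have entries $\gamma_1,\dots,\gamma_m$ at the pairs $(a_i,a_i+1)$. Take $U,U'$ independent and uniform on the ball of radius $\sqrt{m+2}$ in $R^m$, and put
$$X_{a_i}=(U_i+U_i')/\sqrt2,\qquad X_{a_i+1}=\gamma_i(U_i-U_i')/\sqrt2.$$
Let the other coordinates be independent standard normal, and call the resulting law $\mu_\gamma$. It is isotropic and log-concave. It is symmetric, so $\bar\rho=0$. It is sub-Gaussian with an absolute constant, because the even moments of $U_1$ are at most those of a standard normal variable.

Since $\|U\|_2^2/(m+2)$ has the $\mathrm{Beta}(m/2,1)$ law, $\operatorname{var}\|U\|_2^2=4m/(m+4)$. Hence $Z^T\gamma=(\|U\|_2^2-\|U'\|_2^2)/2$ has variance $2m/(m+4)$. By exchangeability, each of its $m$ summands has covariance $2/(m+4)$ with it. Every other entry of $Z$ changes sign when we flip a suitable pair $(U_i,U_i')$ or a normal coordinate, and so is uncorrelated with it. Therefore
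$$\Sigma_z\gamma=\frac2{m+4}\,\gamma.\tag{2.1}$$
This attains part 1 for every $m$, and the bound $c/p$ for $m=\lfloor p/2\rfloor$. Independent blocks of this kind give $\lfloor p/(2m)\rfloor$ eigenvalues equal to $2/(m+4)$. So order $p$ eigenvalues can lie below any fixed level.

**Example 2.** Let $G\sim N(0,I_m)$ and let $\zeta$ be an independent standard exponential variable. The density of $(G,\|G\|_2^2+2\zeta)$ is proportional to $e^{-t/2}1\{t>\|g\|_2^2\}$, which is log-concave. Let $T$ be the standardized last coordinate, and let $(G',T')$ be an independent copy of $(G,T)$. Then
$$X=\big((G+G')/\sqrt2,\ (G-G')/\sqrt2,\ T,\ T'\big)$$
is isotropic and log-concave, with $p=2m+2$. The correlation between $T-T'$ and $\sum_{i\le m}X_iX_{m+i}=(\|G\|_2^2-\|G'\|_2^2)/2$ is $\sqrt{m/(m+2)}$. This attains part 3.

We turn to estimation. The next result assumes nothing about the joint law of the interactions beyond (B1).

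**Theorem 2.2.** *Assume (B1), (B2) and $n\ge C(s^2\log p+\log^9p)$. With probability at least $1-C/p$, every solution of (1.1) with $\lambda\ge C\sigma\sqrt{\log p/n}$ satisfies*
$$\|\hat\beta-\beta\|_1\le Cs^2\lambda.$$
*On the same event, every least squares estimator $\tilde\beta$ over vectors with at most $s$ nonzero entries satisfies $\|\tilde\beta-\beta\|_1\le C\sigma s^{3/2}\sqrt{\log p/n}$.*

The first rate is slower than that of [21] by a factor $s$. Neither a finer analysis nor another convex penalty can remove this factor.

**Theorem 2.3.** *Let $s=3m$ with $1\le m\le p^{1/4}$, and let $n\ge Cs^2\log^9p$. Let $P:R^{p_1}\to[0,\infty)$ be convex with $P(0)=0$. It may depend on $n,p,s,\sigma$, but not on the data or the law of $X$. Then there are $\gamma\in\mathcal G_m$ and a strongly hierarchical $\beta$ with $s$ nonzero entries for which the following holds. If $X\sim\mu_\gamma$, then with probability at least $1-Cp^{-c}$, every solution of (1.1), for every $\lambda\ge0$, satisfies*
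$$\|\hat\beta-\beta\|_1\ge\frac{\sigma s^2}{180}\sqrt{\frac{\log p}n}.$$

The bound is simultaneous in $\lambda$, so it covers cross-validation and oracle tuning. It does not contradict [21], because (A2) fails for $\mu_\gamma$ by (2.1). It shows that (A2) cannot be replaced by conditions on $\Sigma_x$, even together with log-concavity, symmetry and sub-Gaussian tails.

Theorem 2.3 concerns the one-step estimator (1.1), and the interactions of its $\beta$ are large. It is not a minimax bound over all estimators, as the rate of $\tilde\beta$ shows. We do not determine the minimax rate under (B1).

## 3. The RE condition

Following Bickel, Ritov and Tsybakov [2], define for $k_0\ge1$
$$M(k_0,s)=\min_{|J|\le s}\ \min_{v\ne0,\ \|v_{J^c}\|_1\le k_0\|v_J\|_1}\frac{\|\mathbb Zv\|_2}{\sqrt n\,\|v_J\|_2}.$$
The RE condition is $M(k_0,s)>0$. Zhao and Leng [21] establish it for $n$ of order $(s\log p)^3$, using (A2), (A4) and tail assumptions. Under (B1) alone, we can identify both the size of $M$ and the number of observations needed.

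**Theorem 3.1.**

1. *Assume (B1) and $n\ge C(s^2\log p+\log^9p)$. Then $M^2(k_0,s)\ge c/s$ with probability at least $1-1/p$.*
2. *Let $s\le p^{1/4}$, $\gamma\in\mathcal G_s$ and $X\sim\mu_\gamma$. With probability at least $1-C/n$, we have $M^2(k_0,s)\le3/s$. If also $n\le cs^2\log p$, then $M(k_0,s)=0$ with probability at least $1-C/n$.*

Thus, for $\log^4p\le s\le p^{1/4}$, the worst-case sample size for the RE condition has exact order $s^2\log p$. We have not optimized the additive term $\log^9p$.

## Appendix A: Proofs of the main results

Write $\hat\Sigma=\mathbb Z^T\mathbb Z/n$ and $\xi=\mathbb Z^T\varepsilon/n$. Let $E_n$ denote the sample mean, and $\|\cdot\|_{\max}$ the largest absolute entry of a matrix.

### A.1. Proof of Theorem 2.1

*Step 1. Reductions.* Put $\delta=\operatorname{sd}(X^TWX+u^TX)$. It suffices to prove, for $\|W\|_F=1$ and all $u$, that

- (a) $\delta\ge c/\|W\|_*$;
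- (b) $\delta\ge1/4$ if $W$ lies in a certain subspace of codimension at most $16p$.

By homogeneity, these give the theorem when $\|u\|_2\le6\|W\|_F$. When $\|u\|_2>6\|W\|_F$, Proposition C.1(i) gives $\delta\ge\|u\|_2/2$, which is enough.

We may assume that $X$ is regular in the sense of Section B.1. Indeed, add an independent $N(0,I/k)$ vector, condition on the ball of radius $k$, and standardize. The result is regular, and its moments converge to those of $X$ as $k\to\infty$. Statement (a) passes to the limit. So does (b), along a subsequence on which the subspaces converge.

We use the notation of Section B.1, and write $\|g\|=(Eg^2)^{1/2}$ for random variables.

*Step 2. An identity, and the proof of (b).* Define the centered variables
$$q=X^TWX-\operatorname{tr}W,\quad h=\operatorname{tr}(WH)-\operatorname{tr}W,\quad f=q+u^TX,\quad z=q-2h.$$
Then $\|f\|=\delta$. By (B.1) and the chain rule,
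$$\mathcal Lf=-(f+z),\qquad \operatorname{tr}\{W(XX^T-2H+R)\}=q-h+\mathcal Lh.$$
Apply Lemma B.1(iii) to the polynomial $f$ and take the trace against $W$. Since $E[f\mathcal Lh]=E[h\mathcal Lf]$,
$$2EQ_W=E[f(q-h)]-E[h(f+z)]=E[(f-h)z].$$
The left-hand side does not depend on $u$, so $E[Xz]=0$ and $E[qz]=E[fz]$. Substituting $h=(q-z)/2$ gives
$$E[z(f+z)]=4EQ_W.\tag{A.1}$$
By Lemma B.2, this quantity lies in $[1,8]$.

Also $\|z\|^2=E[z(f-2h)]$, so $\|z\|\le\delta+2\|h\|$. Now (A.1) yields
$$1\le\|z\|(\delta+\|z\|)\le4(\delta+\|h\|)^2.$$
The quadratic form $W\mapsto\operatorname{var}\{\operatorname{tr}(WH)\}$ has trace $E\|H-I\|_F^2$. This is at most $p$, by Lemma B.2(i) applied to $I/\sqrt p$. So at most $16p$ of its eigenvalues exceed $1/16$. On the span of the remaining eigenvectors, $\|h\|\le1/4$ and hence $\delta\ge1/4$. This proves (b).

*Step 3. Proof of (a).* We have $\delta>0$, because $X$ has a density. Since $\|W\|_*\ge1$, we may assume $\delta\le1/300$. By (A.1),
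$$\|\mathcal Lf\|^2=E[z(f+z)]+E[f(f+z)]\le8+\delta\|\mathcal Lf\|.$$
Therefore
$$\|\mathcal Lf\|\le3,\qquad E\Gamma(f)=-E[f\mathcal Lf]\le3\delta.\tag{A.2}$$

We control only the first moment of $R$, so we apply Lemma B.1(iii) to a bounded function of $f$. Let $\ell=10^6\delta$, $\Psi(t)=\ell\arctan(t/\ell)$ and $g=2WX+u$. Taking the trace against $W$ gives
$$2E[\Psi'(f)Q_W]+E[\Psi''(f)\,g^THWHg]=E\big[\Psi(f)\operatorname{tr}\{W(XX^T-2H+R)\}\big]\le2\pi\ell\|W\|_*.\tag{A.3}$$
For the inequality, note that $|\Psi|\le\pi\ell/2$. Each of $XX^T$, $H$ and $R$ is positive semidefinite with mean $I$, and any such matrix $A$ satisfies $E|\operatorname{tr}(WA)|\le E\operatorname{tr}(|W|A)=\|W\|_*$.

It remains to bound the left-hand side of (A.3) from below. Put $Q=Q_{|W|}$ and $\eta(t)=t|t|/(\ell^2+t^2)$. Then $|\eta|=1-\Psi'\le1$ and $\eta'=|\Psi''|$. Moreover $E|\eta(f)|^3\le\delta^2/\ell^2=10^{-12}$. By Hölder's inequality and Lemma B.2(iii),
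$$\omega^2:=E[|\eta(f)|Q]\le10^{-4}\cdot12^{2/3}\le40^{-2}.$$
Since $Q_W\le Q$ and $EQ_W\ge1/4$, the first term of (A.3) is at least $1/2-2\omega^2$.

For the second term, $\Gamma(f)=g^THg$ and $Q_W=\|H^{1/2}WH^{1/2}\|_F^2$. Thus $|g^THWHg|\le Q^{1/2}\Gamma(f)$. By Lemma B.1(i), the absolute value of the second term is at most
$$E[Q^{1/2}\Gamma(\eta(f),f)]=-E[Q^{1/2}\eta(f)\mathcal Lf]-E[\eta(f)\Gamma(Q^{1/2},f)]\le3\omega+\sqrt{3\delta}.$$
The last step uses the Cauchy–Schwarz inequality, (A.2) and Lemma B.2(i).

The left-hand side of (A.3) is therefore at least $1/2-2\omega^2-3\omega-1/10\ge1/4$. Hence $\delta\ge(8\pi\cdot10^6\|W\|_*)^{-1}$. ∎

### A.2. Proof of Corollary 2.1

Split $v=(u,w)$ into main effects and interactions. Let $W$ have zero diagonal and entries $W_{jk}=W_{kj}=w_{jk}/2$. Then
$$\|v\|_\Sigma=\operatorname{sd}(X^TWX+u^TX),\qquad\|W\|_F^2=\|w\|_2^2/2,\qquad\|W\|_*\le\min(\|w\|_1,\sqrt p\,\|W\|_F).$$
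Passing to the isotropic vector $\Sigma_x^{-1/2}X$ replaces $(W,u)$ by $(\Sigma_x^{1/2}W\Sigma_x^{1/2},\Sigma_x^{1/2}u)$. This changes each norm in Theorem 2.1 by a factor of at most $\kappa$. Parts 1 and 2 follow from Theorem 2.1, Proposition C.1(i) and the Courant–Fischer theorem.

For part 3, scale $u$ and $w$ so that $u^TX$ and $X^TWX$ have unit variance and correlation $-|\rho|$. Then $2(1-|\rho|)=\|v\|_\Sigma^2\ge c\|u\|_2^2/p\ge c/(\kappa p)$. ∎

### A.3. Proof of Theorem 2.2

This is the standard argument of [2, 21], with Theorem 3.1 supplying the RE constant. Let $k_0=1+2L_2/L_1$, and work on the events of Theorem 3.1(1) and (B.4). If $|J|\le s$ and $\|v_{J^c}\|_1\le k_0\|v_J\|_1$, then
$$\|v\|_1\le(1+k_0)\sqrt s\,\|v_J\|_2\le Cs\,\|\mathbb Zv\|_2/\sqrt n.\tag{A.4}$$

Take $v=\hat\beta-\beta$. By (B2), $P(\beta)-P(\hat\beta)\le L_2\|v_S\|_1-L_1\|v_{S^c}\|_1$. The condition on $\lambda$ gives $\|\xi\|_\infty\le L_1\lambda/2$. Comparing the objective at $\hat\beta$ and $\beta$, we obtain
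$$\|\mathbb Zv\|_2^2/n\le\lambda\{(2L_2+L_1)\|v_S\|_1-L_1\|v_{S^c}\|_1\}.$$
So (A.4) applies with $J=S$, and $\|v\|_1^2\le Cs^2\lambda\|v\|_1$.

Next take $v=\tilde\beta-\beta$, which has at most $2s$ nonzero entries. Comparing residual sums of squares gives $\|\mathbb Zv\|_2\le2\max_\Pi\|\Pi\varepsilon\|_2$, where $\Pi$ runs over projections onto spans of at most $2s$ columns of $\mathbb Z$. By the chi-square tail bound and a union bound, this maximum is at most $C\sigma\sqrt{s\log p}$ with probability at least $1-1/p$. Apply (A.4), with $J$ indexing the $s$ largest absolute entries of $v$. ∎

### A.4. Proof of Theorem 2.3

By rescaling we may take $\sigma=1$. We may also assume that $p$ is large. Put $\tau=\sqrt{\log p/n}$ and $\Delta=m^2\tau/20=s^2\tau/180$.

*Step 1. A likely event.* Fix any $\gamma\in\mathcal G_m$ and let $X\sim\mu_\gamma$. Let $\mathcal P$ be the set of pairs $e=(a,a+1)$, with $a$ odd, outside the support of $\gamma$. Put $J=\{e\in\mathcal P:\xi_e\ge\tau/2\}$. We claim that, with probability at least $1-Cp^{-c}$, (B.4) holds together with
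$$\|\hat\Sigma\gamma\|_\infty\le\frac3m,\qquad\xi^T\gamma\le\frac\tau{100},\qquad|J|\ge p^{3/5},\qquad\max_j\Big|\frac1{|J|}\sum_{e\in J}\hat\Sigma_{je}\Big|\le\frac1{m^2}.\tag{A.5}$$

Since $\operatorname{var}(Z^T\gamma)\le2$, the quartic polynomials $Z_jZ^T\gamma$ have bounded standard deviations, by Proposition C.1(ii). Lemma B.3 gives $\|(\hat\Sigma-\Sigma_z)\gamma\|_\infty\le1/m$, and the first bound follows from (2.1). Given such a design, $\xi^T\gamma$ is centered normal with variance at most $3/n$. This gives the second bound.

Apply Lemma B.3 to the log-concave vector formed by $X$ and the error. With probability at least $1-3/p$, for all $j$ and all $(a,a+1)\in\mathcal P$,
$$E_n(\varepsilon^2X_a^2)\ge\frac12,\qquad|E_n(\varepsilon Z_jX_a^2)|\le\frac{C\log^{11/2}p}{\sqrt n},\qquad E_n(Z_j^2X_a^2)\le C\log^2p.\tag{A.6}$$
Condition on $\varepsilon$ and the odd-numbered main effects. The $\xi_e$, $e\in\mathcal P$, are then independent centered normal variables with variances $E_n(\varepsilon^2X_a^2)/n$. When the first inequality of (A.6) holds, each exceeds $\tau/2$ with probability at least
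$$\Pr\{N(0,1)\ge\sqrt{(\log p)/2}\}\ge p^{-1/3}.$$
As $|\mathcal P|\ge p/3$, Chebyshev's inequality gives the third bound.

For the last bound, fix $j$. Let $\mathcal P_j$ consist of the pairs in $\mathcal P$ that share no variable with $Z_j$; at most two pairs are omitted. Condition on $\varepsilon$ and on all main effects except the second members of the pairs in $\mathcal P_j$. The vectors $(\xi_e,\hat\Sigma_{je})$, $e\in\mathcal P_j$, are then independent and centered bivariate normal. Thus
$$\hat\Sigma_{je}=\frac{E_n(\varepsilon Z_jX_a^2)}{E_n(\varepsilon^2X_a^2)}\,\xi_e+\zeta_e,$$
where $\zeta_e$ is centered normal, independent of $\xi_e$, with variance at most $E_n(Z_j^2X_a^2)/n$. Conditioning also on the $\xi_e$ fixes $J$ and leaves the joint law of the $\zeta_e$ unchanged. Apply the normal tail bound to their sum over $J\cap\mathcal P_j$. Outside an event of probability $p^{-3}$, (A.6) and (B.4) imply
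$$\Big|\frac1{|J|}\sum_{e\in J}\hat\Sigma_{je}\Big|\le C\Big(\frac{\log^6p}n+\frac{\log^{3/2}p}{\sqrt{n|J|}}+\frac1{|J|}\Big).$$
This is at most $m^{-2}$, because $n\ge Cm^2\log^9p$ and $|J|\ge p^{1/10}m^2$. A union bound over $j$ proves the claim.

*Step 2. Choice of $\gamma$ and $\beta$.* For $t\ge0$, let $\pi(t)=\max_{\gamma\in\mathcal G_m}P(t\gamma)$. This function is convex and nonnegative, with $\pi(0)=0$. So either it vanishes identically or it tends to infinity. With $C_1$ from (B.4), choose $t$ so large that
$$C_1(\tau+\Delta)(2m+\Delta)\le t\tau/100.$$
If $\pi$ tends to infinity, require also that $P\le\pi(t)$ on the $\ell_1$ ball of radius $2m+\Delta$.

Let $\gamma$ attain $\pi(t)$. Let $b$ be the indicator vector of the $2m$ main effects that occur in $\gamma$, and put $\beta=2t\gamma+b$. This vector obeys strong hierarchy and has $3m$ nonzero entries.

*Step 3. The contradiction.* On the event of Step 1, suppose that a solution $\hat\beta=\beta+v$ of (1.1) has $\|v\|_1\le\Delta$. Then $P(\hat\beta)\ge\pi(t)$. This is trivial if $\pi$ vanishes. Otherwise it follows from convexity, since $t\gamma$ is the midpoint of $\hat\beta$ and $-b-v$, and $P(-b-v)\le\pi(t)$.

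For any $\gamma'\in\mathcal G_m$, we thus have $P\le P(\hat\beta)$ on the segment from $\hat\beta$ to $t\gamma'$. So the squared loss cannot decrease as we leave $\hat\beta$ along this segment. Its negative gradient at $\hat\beta$ is $r=\xi-\hat\Sigma v$, and hence $r^T(t\gamma'-\hat\beta)\le0$. By (A.5) and the choice of $t$,
$$r^T\gamma'\le2r^T\gamma+\frac{\|r\|_\infty(2m+\Delta)}t\le\frac{2\tau}{100}+\frac{6\Delta}m+\frac\tau{100}\le0.33\,m\tau.$$
On the other hand, (A.5) shows that the average of $r_e$ over $J$ is at least $\tau/2-\Delta/m^2=0.45\,\tau$. Let $\gamma'$ be the indicator of the $m$ pairs in $J$ with the largest $r_e$. Then $r^T\gamma'\ge0.45\,m\tau$, a contradiction. ∎

### A.5. Proof of Theorem 3.1

*Step 1. Part 1.* Suppose that $|J|\le s$ and $\|v_{J^c}\|_1\le k_0\|v_J\|_1$. Then $\|v\|_1\le(1+k_0)\sqrt s\,\|v\|_2$, and Corollary 2.1 gives
$$\|v\|_\Sigma\ge c\|v\|_2/\sqrt s,\qquad\|v\|_1\le C_2s\|v\|_\Sigma.$$
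We transfer this to the sample by the small-ball method, as in Lecué and Mendelson [15]. Let $\mathcal T=\{v:\|v\|_\Sigma=1,\ \|v\|_1\le C_2s\}$. Proposition C.1(ii) and the Paley–Zygmund inequality give $\Pr(|Z^Tv|\ge1/2)\ge c$ on $\mathcal T$. For independent random signs $\epsilon_i$, the sub-Gaussian maximal inequality and Lemma B.3 give
$$E\sup_{v\in\mathcal T}\frac{\epsilon^T\mathbb Zv}{\sqrt n}\le C_2s\sqrt{2\log(2p_1)}\;E\|\hat\Sigma\|_{\max}^{1/2}\le Cs\sqrt{\log p}.$$
Apply Proposition C.2 with $a=1/4$ and $t=\sqrt{2\log p}$. With probability at least $1-1/p$,
$$\inf_{v\in\mathcal T}\|\mathbb Zv\|_2\ge c\sqrt n-Cs\sqrt{\log p}\ge c\sqrt n/2.$$
By homogeneity, $\|\mathbb Zv\|_2\ge c\sqrt{n/s}\,\|v\|_2$ for all $v$ as above.

*Step 2. Part 2.* The variable $Z^T\gamma$ has second moment at most $2$ and a bounded fourth moment. So $\|\mathbb Z\gamma\|_2^2\le3n$ with probability at least $1-C/n$. Taking $v=\gamma$ gives $M^2(k_0,s)\le3/s$.

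Now let $n\le cs^2\log p\le c\sqrt p\log p$. For small $c$ this forces $p$ to be large. The number $N=p-2s$ of normal main effects then satisfies $N\ge2n$ and $\log(eN/n)\ge(\log p)/3$. By Proposition C.3, with probability at least $1-C/n$ there is a vector $\alpha$, supported on these main effects, with
$$\mathbb Z\alpha=\mathbb Z\gamma,\qquad\|\alpha\|_1\le C\sqrt{n/\log p}\le s=\|\gamma\|_1.$$
The vector $v=\gamma-\alpha$ is admissible with $J=\operatorname{supp}\gamma$, and $\mathbb Zv=0$. ∎

## Appendix B: Auxiliary results

### B.1. The moment map

Call an isotropic vector *regular* if it has density $e^{-V}$ on a bounded open convex set $K$, where $V$ is convex and smooth near the closure of $K$. We use the following result of Cordero-Erausquin and Klartag [10] and Klartag [14, Section 1 and Theorem 1.1]. For regular $X$, there is a smooth convex function $\phi$ on $R^p$ such that:

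- $e^{-\phi}$ is a probability density, and $\nabla\phi:R^p\to K$ pushes it forward to the law of $X$;
- $H=\nabla^2\phi$ is positive definite and bounded;
- $\log\det H=V(\nabla\phi)-\phi$.

We work on the probability space $(R^p,e^{-\phi}dy)$ and take $X=\nabla\phi$. Define $\Gamma(g,h)=\nabla g^TH^{-1}\nabla h$, $\Gamma(g)=\Gamma(g,g)$ and
$$\mathcal Lg=e^\phi\operatorname{div}(e^{-\phi}H^{-1}\nabla g)=\operatorname{tr}(H^{-1}\nabla^2g)-\nabla V(X)^T\nabla g.$$
The second expression is [14, Lemma 4.3]. Differentiating the equation for $\log\det H$ once and twice gives, entrywise,
$$\mathcal LX=-X,\qquad\mathcal LH=R-H,\tag{B.1}$$
where
$$R_{ab}=\operatorname{tr}(H^{-1}\partial_aH\,H^{-1}\partial_bH)+(H\nabla^2V(X)H)_{ab}.$$
See also [16, Lemma 2.4]. Both summands of $R$ are positive semidefinite. Note that $\Gamma(g,X_a)=\partial_ag$, and in particular $\Gamma(X_a,X_b)=H_{ab}$.

Let $\mathcal A$ be the algebra of bounded $C^1$ functions $g$ with $E\Gamma(g)<\infty$. It contains $F(X)$ for every $C^1$ function $F$ on $R^p$.

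**Lemma B.1.**

(i) *If $g,h\in\mathcal A$, $h$ is smooth and $\mathcal Lh$ is integrable, then $E[g\mathcal Lh]=-E\Gamma(g,h)$.*

(ii) *The entries of $H$ belong to $\mathcal A$, the matrix $R$ is integrable, and $EH=ER=I$.*

(iii) *For every smooth $F$ on $R^p$,*
$$E[H\nabla^2F(X)H]=E[F(X)(XX^T-2H+R)].$$

*Proof.* Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, with $|\chi'|\le2$. The functions $\chi_k=\chi(\phi/k)$ have compact support and increase to $1$. Since $\mathcal L\phi=p-\nabla V(X)^TX$ is bounded,
$$E\Gamma(\chi_k)\le-\frac2kE\Gamma(\chi_k,\phi)=\frac2kE[\chi_k\mathcal L\phi]\to0.$$
Part (i) follows by letting $k\to\infty$ in
$$E[\chi_kg\mathcal Lh]=-E[\chi_k\Gamma(g,h)]-E[g\Gamma(\chi_k,h)].$$

For (ii), fix $\theta\in R^p$ and let $h=\theta^TH\theta$. This function is bounded and nonnegative, and $\mathcal Lh\ge-h$. Integrating $\chi_k^2h\mathcal Lh$ by parts gives
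$$E[\chi_k^2\Gamma(h)]\le Eh^2+\tfrac12E[\chi_k^2\Gamma(h)]+2E[h^2\Gamma(\chi_k)].$$
So $h\in\mathcal A$. Next, $E[\chi_k\theta^TR\theta]=E[\chi_kh]-E\Gamma(\chi_k,h)\to Eh$. Monotone convergence and polarization give the first two claims and $ER=EH$. By (i), $EH_{ab}=E\Gamma(X_a,X_b)=E[X_aX_b]$, so $EH=I$.

For (iii), part (i) gives $E[\partial_ag]=E[gX_a]$ for $g\in\mathcal A$. Take $g=\partial_b\{F(X)\}=(H\nabla F(X))_b$, which lies in $\mathcal A$. By the symmetry of the third derivatives of $\phi$,
$$\partial_ag=(H\nabla^2F(X)H)_{ab}+\Gamma(F(X),H_{ab}).$$
The last term has mean $-E[F(X)(R-H)_{ab}]$. Also $gX_a=\partial_b\{F(X)X_a\}-F(X)H_{ab}$ has mean $E[F(X)(X_aX_b-H_{ab})]$. Combining these identities proves (iii). ∎

For symmetric $A$, let $Q_A=\operatorname{tr}(AHAH)=\|H^{1/2}AH^{1/2}\|_F^2$. Part (i) of the next lemma is the estimate of [9, 16]. We repeat its proof because parts (ii) and (iii) use the same computation.

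**Lemma B.2.** *Let $W$ be symmetric with $\|W\|_F=1$, and put $Q=Q_{|W|}$. Then $Q_W\le Q$, and*

(i) *$EQ\le2$ and $E\Gamma(Q^{1/2})\le1$;*

(ii) *$EQ_W\ge1/4$;*

(iii) *$EQ^{3/2}\le12$.*

*Proof.* Put $D_A=\sum_{a,b}(H^{-1})_{ab}\operatorname{tr}(A\,\partial_aH\,A\,\partial_bH)$. By (B.1) and the product rule,
$$\tfrac12\mathcal LQ_A=-Q_A+\operatorname{tr}(AHAR)+D_A.\tag{B.2}$$
All terms are integrable by Lemma B.1.

At a fixed point, let $\alpha_i$ and $e_i$ be the eigenvalues and orthonormal eigenvectors of $H^{1/2}AH^{1/2}$. Define the symmetric array
$$T_{ijk}=\nabla^3\phi(H^{-1/2}e_i,H^{-1/2}e_j,H^{-1/2}e_k).$$
Discarding the second summand of $R$, we have
$$D_A=\sum_{i,j,k}\alpha_i\alpha_jT_{ijk}^2,\qquad\operatorname{tr}(AHAR)\ge\sum_{i,j,k}\alpha_i^2T_{ijk}^2.$$
Expanding the two inequalities
$$\sum_{i,j,k}(\alpha_i-\alpha_j)^2T_{ijk}^2\ge0,\qquad\sum_{i,j,k}(\alpha_i+\alpha_j+\alpha_k)^2T_{ijk}^2\ge0$$
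shows that $\operatorname{tr}(AHAR)\ge\max(D_A,-2D_A)$. Since $E\mathcal LQ_A=0$, (B.2) gives
$$-EQ_A\le ED_A\le\tfrac12EQ_A.\tag{B.3}$$

*Proof of (i).* Let $B=|W|$ and $G=B^{1/2}HB^{1/2}$. Then $EG=B$, $Q=\sum G_{kl}^2>0$ and $D_B=\sum\Gamma(G_{kl})$. Applying Proposition C.1(iii) to each entry of $G$ gives
$$0\le EQ-1\le ED_B\le EQ/2.$$
Thus $1\le EQ\le2$ and $ED_B\le1$. The Cauchy–Schwarz inequality gives $\Gamma(Q)\le4QD_B$, that is, $\Gamma(Q^{1/2})\le D_B$.

*Proof of (ii).* Split $W=W_+-W_-$ into its positive and negative parts, and let $F=W_+^{1/2}HW_-^{1/2}$. Expanding the definitions gives
$$Q-Q_W=4\sum F_{kl}^2\ge0,\qquad D_B-D_W=4\sum\Gamma(F_{kl}).$$
Here $EF=W_+^{1/2}W_-^{1/2}=0$. Proposition C.1(iii), followed by both sides of (B.3), therefore gives
$$EQ-EQ_W\le ED_B-ED_W\le\tfrac12EQ+EQ_W.$$
Hence $EQ_W\ge EQ/4\ge1/4$.

*Proof of (iii).* By (B.2) and the pointwise bounds above,
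$$\mathcal LQ\ge-2Q+4D_B\ge-2Q+\Gamma(Q)/Q.$$
Multiply by $Q^{1/2}\in\mathcal A$ and integrate by parts. This gives $E[Q^{-1/2}\Gamma(Q)]\le\frac43EQ^{3/2}$. By Proposition C.1(iii),
$$\operatorname{var}(Q^{3/4})\le\tfrac9{16}E[Q^{-1/2}\Gamma(Q)]\le\tfrac34EQ^{3/2}.$$
So $EQ^{3/2}\le4(EQ^{3/4})^2\le4(EQ)^{3/2}\le12$. ∎

### B.2. Sample means of polynomials

**Lemma B.3.** *Let $\mathcal F$ be a family of at most $p^4$ polynomials, of degree at most $d\le6$, in a log-concave vector. Suppose that each has standard deviation at most $A$. Then*
$$\max_{F\in\mathcal F}|E_nF-EF|\le CA\,\frac{\log^{d+1/2}p}{\sqrt n}$$
*both in expectation and with probability at least $1-1/p$. In particular, if (B1) holds and $n\ge\log^9p$, then $E\|\hat\Sigma\|_{\max}\le C$, and with probability at least $1-2/p$,*
$$\|\hat\Sigma\|_{\max}\le C_1,\qquad\|\xi\|_\infty\le C_1\sigma\sqrt{\log p/n}.\tag{B.4}$$

*Proof.* Take $q=4\log p$. Symmetrization, Khintchine's inequality and Proposition C.1(ii) give
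$$\|E_nF-EF\|_{L^q}\le C\sqrt{q/n}\,\|F-EF\|_{L^q}\le CAq^{d+1/2}/\sqrt n.$$
The $L^q$ norm of the maximum is larger by a factor of at most $|\mathcal F|^{1/q}\le e$. Markov's inequality completes the first claim.

Under (B1), products of boundedly many entries of $Z$ have bounded second moments, by Hölder's inequality and Proposition C.1(ii). So the first claim applies to the products $Z_jZ_k$ with $d=4$. Given the design, $\xi_j\sim N(0,\sigma^2\hat\Sigma_{jj}/n)$, and a union bound gives (B.4). ∎

## Appendix C: Known results on log-concave laws and random matrices

**Proposition C.1.**

(i) (Letwin [16, Theorem 1.2].) *If $X$ is isotropic and log-concave and $W$ is symmetric, then $\operatorname{var}(X^TWX)\le8\|W\|_F^2$.*

(ii) (Carbery and Wright [7].) *If $F$ is a polynomial of degree at most $d\le6$ in a log-concave vector, then $\|F\|_{L^q}\le Cq^d\|F\|_{L^2}$ for $q\ge2$.*

(iii) (Brascamp and Lieb [6, Theorem 4.1].) *Let $e^{-\phi}$ be a probability density on $R^p$, with $\phi$ smooth and $\nabla^2\phi\succ0$. Under this density, every bounded $C^1$ function $g$ satisfies $\operatorname{var}(g)\le E[\nabla g^T(\nabla^2\phi)^{-1}\nabla g]$.*

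**Proposition C.2** (Mendelson's small-ball bound; see Tropp [19, Proposition 5.1]). *Let the rows of $\mathbb Z$ be $n$ independent copies of a random vector $Z$, and let $\epsilon$ be an independent vector of random signs. For any set $\mathcal T$ and $a,t>0$, with probability at least $1-e^{-t^2/2}$,*
$$\inf_{v\in\mathcal T}\|\mathbb Zv\|_2\ge a\sqrt n\inf_{v\in\mathcal T}\Pr(|Z^Tv|\ge2a)-2E\sup_{v\in\mathcal T}\frac{\epsilon^T\mathbb Zv}{\sqrt n}-at.$$

**Proposition C.3** (The $\ell_1$ quotient property; see Foucart and Rauhut [11, Chapter 11]). *Let $G$ be an $n\times N$ matrix of independent standard normal entries, with $N\ge2n$. With probability at least $1-e^{-cn}$, every $y\in R^n$ equals $G\alpha$ for some $\alpha$ with $\|\alpha\|_1\le C\|y\|_2/\sqrt{\log(eN/n)}$.*
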